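# LOSS OF INDEPENDENCE OF THE RESIDUALS IN RESTARTED BLOCK GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhong's bound on the conditioning of the Simpler Block GMRES basis contains the condition number of the block residual. We ask what restarting does to this number in exact arithmetic. Consider $p\ge2$ right-hand sides, restart length $m$, and order $n\ge(m+1)p$. For almost every symmetric system, assumed definite if $m=1$, the number grows exponentially with the number of cycles, although all columns of the residual converge at the same rate. The singular values of the residual decay at more than $p/2$ distinct rates. For these systems no restart length keeps the basis well conditioned, and permanent deflation by a relative threshold ends with a single vector. The proof shows that the rates are algebraic functions of a shift of the matrix. For nonsymmetric systems with $p=2$ and $n\ge6m$, both exponential growth and boundedness occur on open sets of convergent problems.

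**Key words.** linear systems, block methods, restarted GMRES, Simpler GMRES, deflation, matrix-valued polynomials

**AMS subject classifications.** 65F10, 65F35

## 1. Introduction.

Block GMRES [17] treats the $p$ linear systems
$$AX=B,\qquad A\in\mathbb R^{n\times n}\text{ nonsingular},\quad B\in\mathbb R^{n\times p},$$
in a common search space. For an $n\times p$ block $R$, let $K_m(A,R)$ be the column space of $(R,AR,\dots,A^{m-1}R)$. A cycle of length $m$ replaces the residual $R$ by its orthogonal projection $T(R)$ onto the orthogonal complement of $AK_m(A,R)$. We study the following iteration, in exact arithmetic and without a stopping test.

ALGORITHM 1.1 (BGMRES($m$)).

(i) *Set $X^{(0)}=0$ and $R^{(0)}=B$.*

(ii) *For $k=0,1,\dots$, choose $Z$ with columns in $K_m(A,R^{(k)})$ to minimize $\|R^{(k)}-AZ\|_F$. Set $X^{(k+1)}=X^{(k)}+Z$ and $R^{(k+1)}=R^{(k)}-AZ=T(R^{(k)})$.*

Simpler Block GMRES, Liu and Zhong's extension [11] of a method of Walker and Zhou [18], produces the same residuals. In a cycle that starts from $R_0$ it uses the basis
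$$P_m=(R_0/\|R_0\|_F,V_1,\dots,V_{m-1}),$$
where $V_1,\dots,V_j$ form an orthonormal basis of $AK_j(A,R_0)$. With $R_{m-1}$ the residual after $m-1$ steps, it is proved in [11, Theorem 3.4] that
$$\kappa(P_m)\le 2p^{1/2}\,\kappa(R_{m-1})\,\|R_0\|_F/\|R_{m-1}\|_F,$$
and a small $m$ is suggested as a way to control $\kappa(P_m)$. A restart does reset the quotient of norms. The factor $\kappa(R_{m-1})$, however, is inherited from earlier cycles, and it has no counterpart when $p=1$. This raises the question of the present paper. *Is near dependence of the residuals an accident of special right-hand sides, or does the restarted iteration itself produce it?*

Langou and Sleijpen [10] reported a tendency of block residuals to become collinear. Methods that detect and remove nearly dependent directions are well developed [3, 8, 12]. On the theoretical side, the Gram matrices of the residuals decrease in the Loewner order. Any such history without breakdown can be realized by a suitable nonsymmetric system [9], and [14] extends this construction to finitely many restart cycles. We know of no result that gives the behavior of $\kappa(R^{(k)})$ for typical data.

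The asymptotics of restarted methods have been studied mainly for $p=1$. The reduction factors of successive cycles are monotone for normal matrices [15]. For the conjugate gradient method, the limit points of the residual directions are two-cycles [1, 6]. Colbrook, Stepaniants, and Townsend [4] recently showed that the directions need not converge to a single two-cycle when $m\ge4$, for GMRES as well. We therefore cannot assume that the iteration settles down.

Call $A$ *admissible* if it is symmetric and nonsingular and, when $m=1$, also definite. Our main result, Theorem 3.4, is that for $p\ge2$, $n\ge(m+1)p$, and almost every pair $(A,B)$ with $A$ admissible,
$$\lim_{k\to\infty}\kappa(R^{(k)})^{1/k}>1 .$$
The idea is to consider all shifts $A-zI$ at once. A single limit point of the iteration determines the rates for a whole interval of shifts, through the eigenvalues of one matrix-valued polynomial. The degree of this polynomial is too low for many of its eigenvalues to coincide identically.

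Section 2 introduces the rates, and Section 3 proves the main result. Section 4 draws the consequences for $P_m$ and for deflation. Section 5 treats nonsymmetric systems, and Section 6 gives examples.

A superscript $(k)$ is the cycle index. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_p$, and $\kappa$ is the ratio of the largest to the smallest. Unmarked norms are Euclidean or spectral. "Almost every" refers to Lebesgue measure, taken on the space of symmetric matrices in the case of an admissible $A$. For $\Phi(t)=\sum_i t^iC_i$ with $p\times p$ coefficients, $\Phi(A)\circ R=\sum_iA^iRC_i$.

## 2. Rates of the block residual.

Call $R$ *regular* if $\dim K_{m+1}(A,R)=(m+1)p$. A regular block has a unique matrix-valued polynomial $\Phi$ of degree at most $m$ such that
$$T(R)=\Phi(A)\circ R,\qquad \Phi(0)=I .$$
On the open set of regular blocks, $\Phi$ and $T(R)$ are rational functions of $R$ without poles. Moreover, $T(RG)=T(R)G$ for every nonsingular $G$.

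LEMMA 2.1. *A block $R$ is regular if and only if $T(R)$ has rank $p$. If $A$ is symmetric, its eigenvalues have multiplicity at most $p$, and $n\ge(m+1)p$, then almost every block is regular.*

*Proof.* Write $K_j=K_j(A,R)$. Since $K_{m+1}=\operatorname{range}(R)+AK_m$, the rank of $T(R)$ is $\dim K_{m+1}-\dim K_m$. Multiplication by $A$ maps $K_j/K_{j-1}$ onto $K_{j+1}/K_j$. The increments of the dimension are therefore nonincreasing, and the first is at most $p$. This proves the first assertion.

For the second it suffices to find one regular block. Order an eigenbasis by eigenvalue and distribute it cyclically among $p$ groups. Each group has at least $m+1$ members, with distinct eigenvalues. The $p$ group sums are the columns of a regular block. □

From here to the end of Section 4, $A$ is symmetric. The next lemma is a block form of the identity behind the monotonicity theorems of [6, 15].

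LEMMA 2.2. *For every block $R$,*
$$R^TT^2(R)=T(R)^TT(R). \tag{2.1}$$
*In particular, $T$ maps regular blocks to regular blocks.*

*Proof.* We have $T(R)^TA^jR=0$ for $1\le j\le m$. By symmetry, $R$ is orthogonal to $AK_m(A,T(R))$, which contains the columns of $T(R)-T^2(R)$. Hence $R^TT^2(R)=R^TT(R)=T(R)^TT(R)$. If $T(R)$ has rank $p$, then so has $T^2(R)$, and Lemma 2.1 applies. □

For regular $R$, define $1\ge s_1(A,R)\ge\dots\ge s_p(A,R)>0$ as the square roots of the eigenvalues of the diagonalizable matrix $(R^TR)^{-1}T(R)^TT(R)$. These numbers are continuous in $R$ and depend only on its range. By (2.1),
$$T^2(R)=RG\quad\Longrightarrow\quad G\text{ is diagonalizable with eigenvalues }s_i(A,R)^2. \tag{2.2}$$

THEOREM 2.3. *Let $A$ be symmetric and nonsingular, and let $B$ be regular.*

(i) *Each sequence $s_i^{(k)}=s_i(A,R^{(k)})$ is nondecreasing and has a limit $\rho_i\in(0,1]$.*

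(ii) *$\sigma_i(R^{(k)})^{1/k}\to\rho_i$ for $i=1,\dots,p$.*

(iii) *There is a fixed $c\ne0$ with $\|R^{(k)}c\|\le\rho_p^k\|Bc\|$ for all $k$.*

(iv) *For almost every regular $B$, $\|R^{(k)}e_j\|^{1/k}\to\rho_1$ for every $j$.*

*Proof.* For $c\neq 0$ put $f_k(c)=\|R^{(k+1)}c\|/\|R^{(k)}c\|$. By (2.1) and the Cauchy–Schwarz inequality, $f_k(c)\le f_{k+1}(c)$. The $s_i^{(k)}$ are the Courant–Fischer values of $f_k$, so (i) follows.

There is a subspace of dimension $i$ on which $f_l\ge s_i^{(l)}$. The same bound then holds there for every $f_k$ with $k\ge l$. There is also a subspace of dimension $p-i+1$ on which $f_k\le\rho_i$, and the same bound holds there for all earlier indices. Thus
$$(s_i^{(l)})^{k-l}\sigma_p(R^{(l)})\le\sigma_i(R^{(k)})\le\rho_i^k\|B\|\qquad(k\ge l).$$
Letting first $k$ and then $l$ tend to infinity gives (ii).

For (iii), choose unit vectors $c_k$ with $f_k(c_k)\le\rho_p$. Any limit point $c$ satisfies $f_l(c)\le\rho_p$ for all $l$.

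Finally, $\lim_k\|R^{(k)}c\|^{1/k}$ exists for every $c$ and is at most $\rho_1$. The vectors for which it is smaller form a subspace $\mathcal L(B)$, which is proper by (ii). For nonsingular $G$ we have $e_j\in\mathcal L(BG)$ exactly when $Ge_j\in\mathcal L(B)$, and this excludes only a null set of matrices $G$. Fubini's theorem gives (iv). □

We call $\rho_1,\dots,\rho_p$ the *rates* of $(A,B)$. They are Borel functions of the data.

We also need an elementary bound. Suppose that $A$ is admissible and that $Rc$ is a combination of eigenvectors whose eigenvalues satisfy $\delta\le|\lambda|\le L$. Comparison with the polynomial $1-t^2/L^2$, or with $1\mp t/L$ in the definite case, gives
$$\|T(R)c\|\le(1-\delta^2/L^2)\|Rc\|. \tag{2.3}$$
In particular, $\rho_1<1$ for admissible $A$.

## 3. A comparison with shifted systems.

Let $J$ be the largest open interval that contains $0$ and no eigenvalue of $A$. For $z\in J$ set
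$$A_z=A-zI,\qquad D_z=(AA_z^{-1})^{1/2}.$$
The matrix $D_z$ is positive definite and commutes with $A$. If $A$ is admissible, so is $A_z$. Let $T_z$ be the cycle map of $A_z$, and let $\rho_i(z)$ be the rates of $(A_z,D_zB)$.

Restarted Galerkin methods are known to give collinear residuals for shifted systems [13], and residuals with a common range in the block case [7]. The factor $D_z$ transfers this property to minimal residual methods.

LEMMA 3.1. *Let $R$ be regular, let $T(R)=\Phi(A)\circ R$, and let $z\in J$. Then $D_zR$ is regular for $A_z$, the matrix $\Phi(z)$ is nonsingular, and*
$$T_z(D_zR)=D_zT(R)\Phi(z)^{-1}.$$

*Proof.* We have $K_j(A_z,D_zR)=D_zK_j(A,R)$, which gives regularity. For $v\in K_m(A,R)$,
$$(A_zD_zv)^TD_zT(R)=(Av)^TT(R)=0 .$$
Thus $D_zT(R)$ is orthogonal to $A_zK_m(A_z,D_zR)$. The columns of $D_zT(R)-D_zR\,\Phi(z)$ lie in this space, because $t-z$ divides $\Phi(t)-\Phi(z)$. Hence $D_zT(R)=T_z(D_zR)\Phi(z)$. The left side has rank $p$, so $\Phi(z)$ is nonsingular. □

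For $p=1$, the first assertion of the next lemma corresponds to Forsythe's description of the limit points [6]. The second assertion is the key to the main theorem.

LEMMA 3.2. *Let $B$ be regular. There are a regular block $Q$ and a $p\times p$ matrix-valued polynomial $\Pi$ of degree at most $2m$ such that*
$$\Pi(A)\circ Q=Q. \tag{3.1}$$
*Moreover, for every $z\in J$, the matrix $\Pi(z)$ is diagonalizable with eigenvalues $\rho_1(z)^{-2},\dots,\rho_p(z)^{-2}$.*

*Proof.* Let $Q^{(k)}$ be an orthonormal basis of the range of $R^{(k)}$, and let $Q^{(k)}\to Q$ along a subsequence. If $Q$ were not regular, Lemma 2.1 would give a unit vector $c$ and vectors $c_j$ with $Qc=\sum_{j=1}^mA^jQc_j$. Along the subsequence we would have
$$0<s_p^{(0)}\le\|T(Q^{(k)})c\|\le\Big\|Q^{(k)}c-\sum_{j=1}^mA^jQ^{(k)}c_j\Big\|\to0,$$
which is impossible. So $Q$ is regular, and so is $Q_1=T(Q)$.

By continuity and Theorem 2.3(i), $s_i(A,Q)=s_i(A,Q_1)=\rho_i$. By Lemma 3.1, the $k$th residual of $(A_z,D_zB)$ has the same range as $D_zQ^{(k)}$. The same subsequence therefore gives
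$$s_i(A_z,D_zQ)=\rho_i(z)\qquad\text{for every }z\in J. \tag{3.2}$$

Put $C=Q_1^TQ_1$. By (2.1), $T^2(Q)=QC+E$ with $Q^TE=0$. Consequently,
$$\frac{\det(C^2+E^TE)}{\det C}=\prod_i s_i(A,Q_1)^2=\prod_i s_i(A,Q)^2=\det C .$$
Since $C$ is positive definite, $E=0$.

Let $\Phi_0$ and $\Phi_1$ be the polynomials of the cycles starting from $Q$ and $Q_1$, and set $\Pi=\Phi_0\Phi_1C^{-1}$. Then $\Pi(A)\circ Q=T^2(Q)C^{-1}=Q$. Two applications of Lemma 3.1 give
$$T_z^2(D_zQ)=D_zQC\,\Phi_1(z)^{-1}\Phi_0(z)^{-1}=D_zQ\,\Pi(z)^{-1}. \tag{3.3}$$
The second assertion now follows from (2.2), applied to $A_z$, and from (3.2). □

Call an eigenvalue $\lambda$ of $A$ *active* if it has an eigenvector $u$ with $u^TQ\ne0$. Multiplying (3.1) by $u^T$ gives $u^TQ\,\Pi(\lambda)=u^TQ$. Hence
$$1\text{ is an eigenvalue of }\Pi(\lambda)\text{ for every active }\lambda. \tag{3.4}$$

THEOREM 3.3. *Let $A$ be admissible, let $p\ge2$, and let $B$ be any regular block.*

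(i) *If every eigenvalue of $A$ has multiplicity less than $p$, then $\rho_1(z)>\rho_p(z)$ for all $z\in J$, with at most $2m$ exceptions.*

(ii) *If the eigenvalues of $A$ are simple, then at least $(m+1)p/(2m)$ of the numbers $\rho_i(z)$ are distinct for all $z\in J$, with at most $2mp(p-1)$ exceptions.*

*Proof.* (i) Suppose that $\rho_1(z)=\rho_p(z)$ at $2m+1$ points. At these points $\Pi(z)$ is a multiple of $I$. Its off-diagonal entries and the differences of its diagonal entries have degree at most $2m$, so they vanish identically. Thus $\Pi=\pi I$ for a scalar polynomial $\pi$.

Restrict $A$ to the sum of its active eigenspaces. This does not change the cycles that start from $Q$. Let $J'\supseteq J$ be the interval belonging to the restricted matrix. Equation (3.3) used only $T^2(Q)=QC$ and Lemma 3.1, so it holds for the restricted matrix on all of $J'$. By (2.2),
$$s_p(A_z,D_zQ)^{-2}=\pi(z)\qquad(z\in J'). \tag{3.5}$$

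Let $\lambda$ be a finite endpoint of $J'$. It is active, so $\pi(\lambda)=1$ by (3.4). Its eigenspace has dimension less than $p$, so $Qc$ is orthogonal to that eigenspace for some $c\ne0$. The vector $D_zQc$ then involves only the other active eigenvalues. As $z\to\lambda$ in $J'$, their distances from $z$ stay in a fixed interval $[\delta,L]$ with $\delta>0$. By (2.3), $s_p(A_z,D_zQ)\le1-\delta^2/L^2$. This contradicts (3.5), because $\pi(z)\to1$.

(ii) Factor $\det(wI-\Pi(z))$ in $\mathbb R[z,w]$ into irreducible polynomials monic in $w$. Let $h(z,w)$ be the product of the distinct factors, and let $d$ be its degree in $w$. For every $z$, the roots of $h(z,\cdot)$ are the eigenvalues of $\Pi(z)$, apart from multiplicity. These roots are $O(|z|^{2m})$ as $|z|\to\infty$.

Since $h$ has no repeated factor, its discriminant with respect to $w$ is a nonzero polynomial in $z$. By the growth bound, its degree is at most $2md(d-1)\le 2mp(p-1)$. Away from its zeros, exactly $d$ of the $\rho_i(z)$ are distinct.

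The same growth bound shows that $h(z,1)$ has degree at most $2md$. It is not the zero polynomial, because $\rho_1(0)<1$ implies $h(0,1)\ne0$. By (3.4) it vanishes at every active eigenvalue. The active eigenvectors span a space containing $K_{m+1}(A,Q)$, so there are at least $(m+1)p$ active eigenvalues. Therefore $2md\ge(m+1)p$. □

THEOREM 3.4. *Let $p\ge2$ and $n\ge(m+1)p$. Let $A$ be a symmetric matrix whose eigenvalues have multiplicity less than $p$. There is a countable set $\mathcal E\subset\mathbb R$ with the following property. If $z\notin\mathcal E$ and $A-zI$ is admissible, then for almost every $B$ the residuals of BGMRES($m$) for $(A-zI)X=B$ satisfy*
$$\lim_{k\to\infty}\kappa(R^{(k)})^{1/k}=\rho_1/\rho_p>1 .$$
*If the eigenvalues of $A$ are simple, then in addition at least $(m+1)p/(2m)$ of the rates are distinct. In particular, both conclusions hold for the system $AX=B$ for almost every pair $(A,B)$ with $A$ admissible.*

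*Proof.* The admissible shifts form finitely many intervals, and it suffices to treat one of them. After a preliminary shift we may assume that it is $J$. Almost every $B$ is regular by Lemma 2.1, and the limit equals $\rho_1/\rho_p$ by Theorem 2.3.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^{n\times p}$. Let $\mathcal N_z$ be the Borel set of regular $B$ for which a conclusion fails for $(A_z,D_zB)$. By Theorem 3.3, each $B$ belongs to at most $N=2m+2mp(p-1)$ of these sets. Thus $\sum_z\mu(\mathcal N_z)\le N$ for every finite collection of shifts, and $\mu(\mathcal N_z)>0$ for at most countably many $z$. For every other $z$, the exceptional set $D_z\mathcal N_z$ is null.

Almost every symmetric matrix has simple eigenvalues. The last assertion therefore follows from Fubini's theorem along the lines $\{A-zI\}$. □

REMARK 3.5. The bound $(m+1)p/(2m)$ always exceeds $p/2$. It forces all $p$ rates to be distinct when $p(m-1)<2m$, that is, when $m=1$, or $p=2$, or $(m,p)=(2,3)$. In these cases $R^{(k)}/\|R^{(k)}\|$ approaches the set of rank-one matrices exponentially fast.

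By Theorem 2.3(iii) and (iv), the dependence is not caused by the early convergence of one of the $p$ systems. It is a fixed linear combination of them that converges faster than all the columns.

## 4. Consequences for Simpler Block GMRES.

Let $P_m^{(k)}$ be the basis $P_m$ of the cycle that starts from $R^{(k)}$. Let $R^{(k)}=\bar Q\bar R$ be a QR factorization, and let
$$\hat P_m^{(k)}=(\bar Q,V_1,\dots,V_{m-1})$$
be the basis obtained by orthonormalizing the first block. Such a normalization is familiar from block conjugate gradients [5], and it does not change the iterates.

THEOREM 4.1. *Let $A$ be symmetric and nonsingular, let $B$ be regular, and put $s=s_p(A,B)$. Then, for every $k$,*
$$\kappa(\hat P_m^{(k)})\le 2/s,\qquad \kappa(R^{(k)})\le\kappa(P_m^{(k)})\le 2p^{1/2}\kappa(R^{(k)})/s .$$
*For $p\ge2$, $n\ge(m+1)p$, and almost every pair $(A,B)$ with $A$ admissible,*
$$\lim_{k\to\infty}\kappa(P_m^{(k)})^{1/k}=\lim_{k\to\infty}\Big(\inf_\Delta\kappa(P_m^{(k)}\Delta)\Big)^{1/k}=\rho_1/\rho_p>1,$$
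*where $\Delta$ ranges over the nonsingular diagonal matrices.*

*Proof.* Let $\gamma=\|(V_1,\dots,V_{m-1})^T\bar Q\|$, with $\gamma=0$ if $m=1$. Then
$$\gamma^2\le\|(V_1,\dots,V_m)^T\bar Q\|^2=1-(s_p^{(k)})^2\le1-s^2 .$$
The Gram matrix of $\hat P_m^{(k)}$ has its eigenvalues in $[1-\gamma,1+\gamma]$. Hence
$$\kappa(\hat P_m^{(k)})\le(1+\gamma)(1-\gamma^2)^{-1/2}\le2/s .$$
Next, $P_m^{(k)}=\hat P_m^{(k)}\operatorname{diag}(\bar R/\|\bar R\|_F,I)$, and the last factor has condition number at most $p^{1/2}\kappa(R^{(k)})$. This gives the upper bound for $\kappa(P_m^{(k)})$. The lower bound holds because deleting columns cannot increase a condition number.

For a nonsingular diagonal $\Delta_1$ of order $p$, we have
$$\sigma_1(R\Delta_1)\ge\|\Delta_1\|\min_j\|Re_j\|,\qquad \sigma_p(R\Delta_1)\le\|\Delta_1\|\sigma_p(R).$$
Therefore $\kappa(P_m^{(k)}\Delta)\ge\min_j\|R^{(k)}e_j\|/\sigma_p(R^{(k)})$. The limits follow from Theorems 2.3 and 3.4. □

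For these systems, then, neither a short restart length nor column scaling controls the basis. Orthonormalizing the first block gives a bound that is fixed by the first cycle.

The other common remedy is deflation at the restart [3, 8]. We consider its simplest form. Fix $0<\tau<1$. Before each cycle, replace the current block $R=U\Sigma W^T$ by $U_q\Sigma_q$, the part of its singular value decomposition with $\sigma_i>\tau\sigma_1$. Discarded directions are never restored.

LEMMA 4.2. *Let $A$ be symmetric and nonsingular with simple eigenvalues, and let $n\ge(m+1)p$. Then the preimage under $T$ of a null set is null.*

*Proof.* Since $T$ is rational, it suffices to find one regular block at which its derivative is nonsingular. Let $\mathcal V$ be spanned by $(m+1)p$ eigenvectors, and let $R$ be a regular block with columns in $\mathcal V$.

Put $R'=T(R)$. The ranges of $R$ and $T(R')$ both equal the orthogonal complement of $AK_m(A,R')$ in $\mathcal V$, since that complement has dimension $p$. (For $p=1$ this is the alternation found in [2].) By (2.1),
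$$R=T(R')\,\big(T(R')^TT(R')\big)^{-1}R'^TR' .$$
So $T$ has a smooth left inverse on these blocks, and its derivative is nonsingular on perturbations with columns in $\mathcal V$.

A perturbation $E$ with columns in $\mathcal V^\perp$ changes the matrices $R^TA^jR$, and hence $\Phi$, only to second order. The derivative on such perturbations is $E\mapsto\Phi(A)\circ E$. It is nonsingular if $\det\Phi(\lambda)\ne0$ for all eigenvalues $\lambda$ belonging to $\mathcal V^\perp$.

To arrange this, give each column of $R$ its own $m+1$ eigenvectors, and take it of the form $u_1+\dots+u_m+\epsilon u_{m+1}$. Then $\Phi$ is diagonal. As $\epsilon\to0$, the corresponding entry tends to $\prod_{i\le m}(1-t/\lambda_i)$, which vanishes at no other eigenvalue. A small $\epsilon\neq0$ therefore suffices. □

THEOREM 4.3. *Let $n\ge(m+1)p$ and $0<\tau<1$. For almost every pair $(A,B)$ with $A$ admissible, the deflated iteration reaches block size one after finitely many cycles.*

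*Proof.* Fix an admissible $A$ with simple eigenvalues for which the conclusion of Theorem 3.4 holds, without a shift, at each block size $2,\dots,p$. Almost every admissible $A$ qualifies. Let $\mathcal B_q$ be the set of $n\times q$ blocks from which block size one is never reached. It is invariant under multiplication on the right by orthogonal matrices. We prove by induction that it is null, starting from $\mathcal B_1=\emptyset$.

Let $q'<q$. For a Gaussian $n\times q$ block, the left singular vectors, taken with random signs, are uniformly distributed and independent of the singular values, which have a density. Hence $U_{q'}\Sigma_{q'}O$ has a density on $\mathbb R^{n\times q'}$ if $O$ is an independent uniformly distributed orthogonal matrix. By induction, the set $\mathcal M$ of blocks for which $U_{q'}\Sigma_{q'}\in\mathcal B_{q'}$ for some $q'<q$ is null.

For almost every initial block, the undeflated iteration has $\kappa(R^{(k)})\to\infty$, so a first deflation occurs. If the initial block lies in $\mathcal B_q$, the residual at that moment lies in $\mathcal M$. Up to a null set, $\mathcal B_q$ is thus contained in $\bigcup_{k\ge0}T^{-k}(\mathcal M)$, which is null by Lemma 4.2. □

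## 5. Nonsymmetric systems.

Theorem 3.4 does not extend to general matrices. We show this by constructing a system on which the ranges of the residuals have an attracting orbit of period three. As in [16], the operator is defined by its action on the intended residuals. We use a nonorthonormal basis, and $Y^TY'$ denotes the matrix of inner products of the columns. Passing to an orthonormal basis gives an ordinary matrix.

Let $p=2$ and $n\ge6m$, and read the index $j$ modulo 3. Set
$$(a_0,a_1,a_2)=(2,3,4),\qquad d_j=2(a_j-a_{j-1}),\qquad Fu_j=a_j(u_j-\tfrac12u_{j+1}),$$
where $u_0,u_1,u_2$ is a basis of $\mathbb R^3$. Then $(d_0,d_1,d_2)=(-4,2,2)$ and $F$ is nonsingular. Define two inner products on $\mathbb R^3$ in which the $u_j$ are unit vectors and
$$\langle u_i,u_j\rangle_0=\tfrac12,\qquad\langle u_i,u_j\rangle_1=-\tfrac14\qquad(i\ne j).$$
Both are positive definite.

Form the orthogonal sum of $m$ copies of $\mathbb R^3\otimes\mathbb R^2$, called levels $0,\dots,m-1$, and of a Euclidean space $\mathbb R^{n-6m}$. On the factor $\mathbb R^3$, level 0 carries $\langle\cdot,\cdot\rangle_0$ and the other levels carry $\omega\langle\cdot,\cdot\rangle_1$, where $\omega>0$. The factor $\mathbb R^2$ is Euclidean.

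Let $A$ map level $l$ identically to level $l+1$ for $l<m-1$, map level $m-1$ to level 0 by $F\otimes I$, and act as $2^{1/m}I$ on the last summand. Then $A^m=F\otimes I$ on each level. Let $Y_j=u_j\otimes I_2$, placed in level 0. Since $\langle u_{j+1},Fu_j\rangle_0=0$, the blocks $Y_j$ are regular and
$$T(Y_j)=(I-A^m/a_j)Y_j=\tfrac12Y_{j+1}.$$

LEMMA 5.1. *For large $\omega$, the map induced by $T^3$ on two-dimensional subspaces has, at its fixed point $\operatorname{range}(Y_0)$, a derivative of spectral radius less than one.*

*Proof.* To first order, write $2T(Y_j+\Xi)=Y_{j+1}+\Xi'$. Differentiating the conditions that define $T$ gives
$$\Xi'=2(I-A^m/a_j)\Xi+\sum_{i=1}^mA^iY_jC_i, \tag{5.1}$$
where the $2\times2$ matrices $C_i$ are determined by
$$(A^iY_j)^T\Xi'+(A^i\Xi)^TY_{j+1}=0\qquad(1\le i\le m). \tag{5.2}$$
On each level, $2(I-F/a_j)$ acts by
$$u_j\mapsto u_{j+1},\qquad u_{j+1}\mapsto\frac{a_{j+1}u_{j-1}-d_{j+1}u_{j+1}}{a_j},\qquad u_{j-1}\mapsto\frac{d_ju_{j-1}+a_{j-1}u_j}{a_j}.$$
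The last summand does not enter (5.2) and is annihilated at the step $j=0$. Level 0 is governed by $i=m$ alone and is decoupled from the other levels. We treat the two remaining parts in turn.

*Level 0.* Perturbations $Y_jC$ do not change the range. Modulo these, write the level-0 parts of $\Xi$ and $\Xi'$ as $u_{j+1}\otimes G+u_{j-1}\otimes H$ and $u_{j-1}\otimes G'+u_j\otimes H'$. We have $\langle Fu_j,u_j\rangle_0=3a_j/4$ and $\langle Fu_j,u_{j-1}\rangle_0=a_j/4$. Thus (5.1) and (5.2) give
$$a_jG'=a_{j+1}G+d_jH,\qquad a_j(G'+3H')=-(3a_{j+1}G+a_{j-1}H)^T .$$
On the symmetric parts ($\varepsilon=1$) and skew-symmetric parts ($\varepsilon=-1$) of $(G,H)$, this is the action of
$$M_j^{\varepsilon}=\frac1{3a_j}\begin{pmatrix}3a_{j+1}&3d_j\\-(1+3\varepsilon)a_{j+1}&-d_j-\varepsilon a_{j-1}\end{pmatrix}.$$
Multiplication gives
$$M_2^{+}M_1^{+}M_0^{+}=\frac1{27}\begin{pmatrix}-15&12\\8&8\end{pmatrix},\qquad M_2^{-}M_1^{-}M_0^{-}=\frac1{27}\begin{pmatrix}54&-48\\27&-20\end{pmatrix}.$$

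*Levels $1,\dots,m-1$.* For $i=l<m$, the first term of (5.2) has a factor $\omega$ and the second does not. As $\omega\to\infty$, the derivative therefore converges to a map that treats these levels separately. This map applies $2(I-F/a_j)$ and then projects orthogonally, in $\langle\cdot,\cdot\rangle_1$, onto $u_j^\perp$.

Its nonzero eigenvalues over three steps are found by following the vectors that are orthogonal to $u_{j-1}$ before step $j$. These have the form
$$\alpha u_j+\beta u_{j+1}+\tfrac14(\alpha+\beta)u_{j-1}.$$
The coordinates $(\alpha,\beta)$ are transformed by
$$L_j=\frac1{4a_j}\begin{pmatrix}4a_j&-4d_{j+1}\\d_j&4a_{j+1}+d_j\end{pmatrix},\qquad L_2L_1L_0=\frac1{96}\begin{pmatrix}72&-32\\-19&60\end{pmatrix}.$$

The three products have trace and determinant
$$(-\tfrac7{27},-\tfrac8{27}),\qquad(\tfrac{34}{27},\tfrac8{27}),\qquad(\tfrac{11}8,\tfrac{29}{72}).$$
In each case $|\det|<1$ and $|\operatorname{tr}|<1+\det$, so both eigenvalues lie in the open unit disk. By continuity, the spectral radius is less than one for large finite $\omega$. □

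THEOREM 5.2. *Let $p=2$, $m\ge1$, and $n\ge6m$. There are two nonempty open sets of pairs $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times2}$ on which all residuals of BGMRES($m$) are regular and $R^{(k)}\to0$. On the first, $\kappa(R^{(k)})$ is bounded. On the second, it grows exponentially.*

*Proof.* Fix $\omega$ as in Lemma 5.1, and let $W$ be a $2\times2$ matrix near $I$. Modify the construction in two places, by setting
$$Y_0^TY_2=\tfrac12W,\qquad A^mY_2=a_2(Y_2-\tfrac12Y_0W).$$
The second change affects only the map from level $m-1$ to level 0. Now $T(Y_2)=\frac12Y_0W$, while $T(Y_0)$ and $T(Y_1)$ are unchanged. Hence $T^3(Y_0)=Y_0W/8$. By continuity, the fixed point is still attracting.

Fix $W$, pass to an orthonormal basis, and let $(A,B)$ range over a small neighborhood of the resulting matrix and of $Y_0$. In a suitable norm on a chart, $T^3$ is a contraction near $\operatorname{range}(Y_0)$, uniformly in $A$. Normalize bases $Y$ by $Y_0^TY=I$. Then
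$$R^{(3k)}=Y^{(k)}\,\Gamma_{k-1}\cdots\Gamma_0\,C,$$
where $C$ is nonsingular, $Y^{(k)}$ converges geometrically to a regular block, and $\Gamma_k$ converges geometrically to a matrix $\Gamma$. All $\Gamma_k$, and $\Gamma$, are as close to $W/8$ as we wish. In particular $R^{(k)}\to0$. The two intermediate cycles stay near the periodic orbit, so their residuals are regular and change $\kappa$ by bounded factors.

First let $W$ be a rotation through a small nonzero angle. Then $\Gamma$ has nonreal eigenvalues, of modulus $r$ say, and $\Gamma/r$ is an isometry in some norm. In that norm, $\Gamma_k/r$ and its inverse have norms $1+O(\theta^k)$ with $\theta<1$. The products of the $\Gamma_k/r$ and their inverses are bounded, and so is $\kappa(R^{(k)})$.

Next let $W=\operatorname{diag}(1,1-\epsilon)$ with small $\epsilon>0$. If the neighborhood is small enough, every $\Gamma_k$ maps the cone $|x_2|\le|x_1|$ into itself. On this cone it multiplies $|x_1|$ by at least a number $r$ with $r^2>\sup_k|\det\Gamma_k|$. Since $\kappa(M)=\|M\|^2/|\det M|$ for matrices of order two, $\kappa(R^{(k)})$ grows exponentially. □

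## 6. Examples.

The following examples are computed in closed form.

EXAMPLE 6.1. Let $m=1$, $A=\operatorname{diag}(1,2,3,4)$, and
$$B^T=\tfrac12\begin{pmatrix}1&1&1&1\\1&-1&-1&1\end{pmatrix}.$$
Then $B^TB=I$ and $B^TAB=\frac52I$, and $B^TA^2B$ has eigenvalues $17/2$ and $13/2$. So $C=T(B)^TT(B)$ has eigenvalues $9/34$ and $1/26$. Since $n=(m+1)p$, the proof of Lemma 4.2 gives $T^2(B)=BC$. Hence
$$\|R^{(k)}\|=(9/34)^{k/2},\qquad\kappa(R^{(k)})=(117/17)^{k/2}.$$
After 39 cycles the condition number exceeds $10^{16}$, while the residual norm is still above $10^{-12}$.

EXAMPLE 6.2. The exceptional shifts in Theorem 3.3 do occur. Let $m=1$, $A=\operatorname{diag}(1,2,3,6)$, and $B=(e_1+e_2,\ e_3+e_4)$. Then
$$\Pi(z)=10\operatorname{diag}\Big((1-\tfrac{3z}5)(1-\tfrac{3z}4),\ (1-\tfrac z5)(1-\tfrac z4)\Big).$$
The diagonal entries differ by $z(4z-9)$. On $J=(-\infty,1)$, the two rates therefore agree at $z=0$ and nowhere else.

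EXAMPLE 6.3. The multiplicity condition in Theorem 3.3(i) cannot be relaxed to allow multiplicity $p$. Let $A=A_1\otimes I_p$ and $B=b\otimes I_p$, where $A_1$ is admissible with simple eigenvalues and $b$ is regular for $A_1$. For every $z\in J$, all residuals of $(A_z,D_zB)$ have the form $r\otimes I_p$, so their condition number is one.

## 7. Conclusion.

Let $p\ge2$ and $n\ge(m+1)p$. For almost every admissible symmetric system, restarted Block GMRES in exact arithmetic drives its residuals toward linear dependence at an exponential rate. The Simpler Block GMRES basis inherits this rate unless its first block is orthonormalized. For nonsymmetric systems with two right-hand sides and $n\ge6m$, the outcome depends on the system, and both alternatives persist under perturbation.

Two questions remain open. We have not proved that all $p$ rates are generically distinct outside the cases of Remark 3.5. Nor do we know whether the countable set of shifts in Theorem 3.4 can be taken to be empty.
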